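# Bayesian Equilibria of Nonparametric Regression Games Are Optimal up to a Constant for Log-Concave Features and Diffuse Priors

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how much accuracy a learner loses by playing a Bayesian equilibrium against an adversary whose stakes it does not know. The learner may use any nonnegative measurable model, labels lie in $[0,1]$, and the adversary pays squared Euclidean costs to obtain low predictions. We show that an equilibrium always exists. Suppose that the features are log-concave and the prior over stakes is *diffuse*: it has at least linear mass near zero and an exponential tail. Then every equilibrium has squared error within a constant factor of the best model to which the learner could commit. The factor does not depend on the dimension, the regression function, or the strength of the adversary. Both errors equal, up to constants, the value of a gradient-penalized regression on unmanipulated data. For the squared adversary loss, the condition near zero is necessary. For arbitrary features, we prove a guarantee relative to commitment against a constant-factor stronger adversary. Gradient retraining attains both guarantees asymptotically.

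## 1. Introduction

A regression model that scores emails, transactions, or applications changes the data to which it is applied, because the parties being scored adapt to it. Game-theoretic learning methods try to anticipate this reaction. Brückner et al. (2012) study games in which the adversary's objective is known. Großhans et al. (2013) introduce *Bayesian regression games*, in which the learner has only a prior over how much the adversary cares about each prediction. They recommend playing a Bayesian equilibrium, and prove for linear models that it is unique under sufficiently strong regularization. Guo et al. (2021) extend the uniqueness result to monotone games.

Uniqueness does not tell the learner whether the equilibrium predicts well. The natural benchmark is the best model to which the learner could *commit*, taking the adversary's response into account (Brückner & Scheffer, 2011; Hardt et al., 2016). In performative prediction, equilibria and optimal commitments are called stable and optimal points. Perdomo et al. (2020) bound their distance by a quantity that grows with the sensitivity of the data to the model. Miller et al. (2021) show that stable points can be far from optimal. Farina & Perdomo (2026) show that no-regret learning reaches stable mixtures without any sensitivity assumption, which leaves the quality of stable outcomes as a separate question.

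Private stakes are also studied in economics, where they are known to make manipulated data less informative (Frankel & Kartik, 2019). For linear rules, Frankel & Kartik (2022) and Ball (2025) show that commitment improves on equilibrium. We are not aware of a multiplicative bound on this improvement for regression over all models and against adversaries of any strength.

We prove such a bound, and it is the learner's uncertainty that makes it possible. Consider bounded labels and an adversary who wants low predictions and pays squared Euclidean costs. For log-concave features and a diffuse prior, *every* equilibrium is within a constant factor of the optimal commitment. With complete information, no such factor exists. Großhans et al. use a squared adversary loss and gamma priors. For that loss and a gamma prior independent of the data, a finite factor exists exactly when the standard deviation of the prior is at least its mean.

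We also determine the error itself up to constants. For linear rules and linear incentives, Frankel & Kartik (2022) obtain a loss that is quartic in the slope. Under the assumptions above, we show that a penalty quartic in the gradient governs all models and all equilibria.

Our proofs use the envelope theorem (Milgrom & Segal, 2002) and displacement interpolation (McCann, 1997). Transport and regularization have earlier been linked to zero-sum adversarial classification (Bhagoji et al., 2019; Bungert et al., 2023). In our argument, the residuals of an equilibrium define a transport plan, and the adversary's incentives bound its cost. The comparison with a stronger adversary is modeled on Roughgarden & Tardos (2002), and its extension to learning on Roughgarden (2015).

Section 2 specifies the players and the prior. Section 3 defines equilibria and analyzes optimal responses. Section 4 proves existence and the main theorem. Section 5 treats arbitrary feature distributions and retraining. Section 6 examines the assumptions, and Section 7 concludes.

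## 2. Players and Cost Functions

An instance is a random triple $(x,y,c)$ of features $x\in\mathbb R^m$, a label $y\in[0,1]$, and a *stake* $c>0$. We write $p$ for the distribution of $x$.

The *learner* chooses a Borel model $f:\mathbb R^m\to[0,\infty)$. The *data generator* observes $(x,y,c)$ and replaces $x$ by $\bar x$ according to a possibly randomized strategy $\phi$. The learner's costs are the risk

$$R(f,\phi)=\mathbb E\,(f(\bar x)-y)^2 .$$

For a fixed exponent $\alpha\in[1,2]$, the data generator's costs on an instance are

$$c\,f(\bar x)^\alpha+\|\bar x-x\|^2. \tag{1}$$

For $\alpha=2$, these are the costs of Großhans et al. (2013) with the target $z=0$ of their fraud and spam applications. The case $\alpha=1$ gives linear incentives, as in Frankel & Kartik (2022). Unlike Großhans et al., we work with unweighted population costs, and the model is neither linear nor regularized.

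We write $v_+=\max(v,0)$ and $v_-=\max(-v,0)$, and we will often use

$$u^{\alpha-1}(u-v)\le u^\alpha-v^\alpha\le\alpha u^{\alpha-1}(u-v)\qquad(0\le v\le u). \tag{2}$$

The *prior* $q$ is the conditional distribution of $c$ given $(x,y)$. It may vary from instance to instance.

**Definition 1 (Diffuse Prior).** *Let $\kappa\in(0,1)$ and $\tau>0$. The prior is $\kappa$-diffuse at scale $\tau$ if, for almost all $(x,y)$,*

- **(D1)** $q(c\le t)\ge\kappa t/\tau$ *for* $0<t\le\tau$,
- **(D2)** $q(c>\tau)\ge\kappa$,
- **(D3)** $q(c>t)\le\exp(-\kappa t/\tau)$ *for* $t\ge\tau$.

The scale $\tau$ is the strength of the adversary. Multiplying all stakes by a constant changes $\tau$ but not $\kappa$. The uniform prior on $(0,2\tau)$ is $\frac12$-diffuse, and the exponential prior with mean $\tau$ is $\exp(-1)$-diffuse.

More generally, let $q$ be independent of $(x,y)$ and have a finite exponential moment. Then $q$ is diffuse for some $\kappa$ and $\tau$ if and only if

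$$\liminf_{t\downarrow0}\;q(c\le t)/t>0. \tag{3}$$

For sufficiency, choose any $\tau$ with $q(c>\tau)>0$ and then take $\kappa$ small.

## 3. Bayesian Regression Game

We call $(f,\phi)$ *feasible* if $\bar x$ almost surely minimizes the costs in Equation 1. The learner's optimal response to $\phi$ is the conditional mean of the label.

**Definition 2 (Bayesian Equilibrium and Optimal Commitment).** *A feasible pair is a Bayesian equilibrium if $f(\bar x)=\mathbb E[y\mid\bar x]$ almost surely. The infimum of $R$ over all feasible pairs is denoted $\mathrm{OPT}$. The same infimum in the game with stakes $Kc$ is denoted $\mathrm{OPT}_K$.*

The benchmark thus allows discontinuous models, arbitrarily large predictions as deterrents, and ties broken in the learner's favor.

To describe the responses to a model $f$, define for $t>0$

$$V_t(x)=\inf_a\big\{t f(a)^\alpha+\|a-x\|^2\big\},\qquad U_t=(V_t/t)^{1/\alpha},\qquad s_t=(\partial_t^+V_t)^{1/\alpha}.$$

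The right derivative exists because $V_t$ is concave and nondecreasing in $t$. Up to ties, $s_t(x)$ is the prediction that $x$ obtains when its stake is $t$.

**Lemma 1 (Optimal Response of the Data Generator).** *For every model $f$:*

*(a) $s_t$ is nonincreasing in $t$, $V_t=\int_0^t s_u^\alpha\,du$, and $s_t\le U_t$.*

*(b) If $\bar x$ is optimal for $(x,c)$, then $s_c(x)\le f(\bar x)\le U_c(x)$, and $f(\bar x)\le s_t(x)$ for all $t<c$.*

*(c) $U_t$ is locally Lipschitz, and $\min(1,U_t)$ is $2t^{-1/2}$-Lipschitz. Wherever $U_t$ is differentiable,*
$$t\,U_t^{\alpha-1}\|\nabla U_t\|^2\le4(U_t-s_t).$$

*(d) $U_{t+u}(x)^\alpha\le U_t(x')^\alpha+\|x-x'\|^2/u$ for all $x,x'$ and $t,u>0$.*

*Proof.* Claim (a) follows from concavity and $0\le V_t(x)\le tf(x)^\alpha$. For (b), the number $f(\bar x)^\alpha$ is a supergradient of $t\mapsto V_t(x)$ at $c$, and $cf(\bar x)^\alpha\le V_c(x)$.

For (c), note that $\sqrt{V_t(x)}$ is the distance from $(x,0)$ to the graph of $\sqrt t f^{\alpha/2}$. It is therefore 1-Lipschitz, which gives both Lipschitz claims. A nearest point in the closure of that graph provides $(a,v)$ such that
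$$V_u(x')\le uv^\alpha+\|a-x'\|^2\quad\text{for all }(u,x'),$$
with equality at $(t,x)$. Hence $v\ge s_t(x)$, and $\nabla V_t(x)=2(x-a)$ if the gradient exists. If $U_t(x)>0$, then Equation 2 gives
$$t^2\alpha^2U_t^{2\alpha-2}\|\nabla U_t\|^2=4\|x-a\|^2=4t(U_t^\alpha-v^\alpha)\le4t\alpha U_t^{\alpha-1}(U_t-s_t).$$
If $U_t(x)=0$, then $x$ minimizes $U_t$ and both sides of the claim vanish.

Claim (d) follows from $\|a-x\|^2/(t+u)\le\|a-x'\|^2/t+\|x-x'\|^2/u$. □

For a feasible pair, write $S=f(\bar x)$, $r=S-y$, and $\hat c=\max(c,\tau)$. Define two functions of $(x,y)$:

$$e=\Big(\frac1\tau\int_0^\tau(s_t(x)-y)_+^2\,dt\Big)^{1/2},\qquad b=(y-s_\tau(x))_+ .$$

The next lemma bounds the distance that instances move in terms of the learner's errors.

**Lemma 2 (Errors Control Manipulation).** *Under (D1) and (D2), every feasible pair satisfies*

$$\mathbb E\,e^2\le\mathbb E\,r_+^2/\kappa,\qquad\mathbb E\,b^2\le\mathbb E\,r_-^2/\kappa, \tag{4}$$

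$$y-b\le s_\tau(x)\le U_\tau(x)\le y+e, \tag{5}$$

$$\|\bar x-x\|^2\le\hat c\,\big((y+e)^\alpha-\min(S,y)^\alpha\big). \tag{6}$$

*Moreover, $r_+\le e$ whenever $c>\tau$.*

*Proof.* Condition on $(x,y)$. The function $\varphi(t)=(s_t-y)_+^2$ is nonincreasing, and $r_+^2\ge\varphi(c)$ by Lemma 1(b). Each nonempty superlevel set of $\varphi$ is an interval with left endpoint 0. If its length is $\ell$, then (D1) gives it probability at least $\kappa\min(\ell,\tau)/\tau$. Integrating over levels yields $\int\varphi\,dq\ge\kappa e^2$.

If $c>\tau$, then $S\le s_\tau$. Hence $r_-\ge b$ and $r_+\le(s_\tau-y)_+\le e$. With (D2), this proves Equation 4 and the last claim.

Since $1\le\alpha\le2$, the inequalities of Minkowski and Jensen give
$$\frac1\tau\int_0^\tau\big(y+(s_t-y)_+\big)^\alpha dt\le(y+e)^\alpha .$$
Together with Lemma 1(a), this implies Equation 5. Finally,
$$\|\bar x-x\|^2=V_c-cS^\alpha\le\int_0^c\Big[\big(y+(s_t-y)_+\big)^\alpha-\min(S,y)^\alpha\Big]dt .$$
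The integrand is nonnegative and nonincreasing. The integral is therefore at most $\hat c$ times its average over $(0,\tau)$, which proves Equation 6. □

## 4. Existence and Efficiency of Equilibrium Points

We obtain an equilibrium as a limit of games with finitely many reports, a method used for signaling games by Manelli (1996).

**Theorem 1 (Existence of an Equilibrium).** *For every distribution of $(x,y,c)$ on $\mathbb R^m\times[0,1]\times(0,\infty)$, there is a Bayesian equilibrium whose model takes values in $[0,1]$.*

*Proof.* Let $a_1,a_2,\dots$ be distinct and dense in $\mathbb R^m$. Given $v\in[0,1]^n$, let each instance report $a_j$, $j\le n$, with probability proportional to $\exp(-n(cv_j^\alpha+\|a_j-x\|^2))$. Every report has positive probability, so the map $v\mapsto(\mathbb E[y\mid\bar x=a_j])_{j\le n}$ is continuous by dominated convergence. By Brouwer's theorem it has a fixed point $v$.

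Let $P_n$ be the resulting law of $(x,y,c,\bar x,S)$, where $S=v_j$ if $\bar x=a_j$. Put $J=cS^\alpha+\|\bar x-x\|^2$. With probability at least $1-n\exp(-\sqrt n)$, the cost $J$ is within $n^{-1/2}$ of the best of the $n$ options. On this event, $\|\bar x-x\|^2\le c+\|a_1-x\|^2+1$. Hence $(P_n)$ is tight and has a weak subsequential limit $P$.

Weak convergence and the portmanteau theorem give three properties of $P$.

1. $\mathbb E[(S-y)g(\bar x)]=0$ for all bounded continuous $g$.
2. Almost surely, $J\le c+\|a_j-x\|^2$ for all $j$, and thus $J\le c$.
3. For an independent copy $(\bar x',S')$, almost surely $J\le c(S')^\alpha+\|\bar x'-x\|^2$.

Let $\Gamma$ be the support of $(\bar x,S)$. By Property 3, Fubini's theorem, and continuity, almost surely $J\le cv^\alpha+\|a-x\|^2$ for all $(a,v)\in\Gamma$. Define the lower semicontinuous function
$$f(a)=\min\big(\{v:(a,v)\in\Gamma\}\cup\{1\}\big).$$
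Using Property 2 as well, almost surely $J\le cf(a)^\alpha+\|a-x\|^2$ for every $a$.

Taking $a=\bar x$ and using $c>0$ shows that $S\le f(\bar x)$. Since $(\bar x,S)\in\Gamma$ almost surely, equality holds. Thus $\bar x$ is an optimal response to $f$, and Property 1 gives $f(\bar x)=\mathbb E[y\mid\bar x]$. □

We now define the quantity that determines the risk:

$$\Lambda(\tau)=\inf_h\;\mathbb E\Big[(h(x)-y)^2+\tau^2\,h(x)^{2\alpha-2}\,\|\nabla h(x)\|^4\Big]. \tag{7}$$

The infimum runs over Lipschitz functions $h:\mathbb R^m\to[0,1]$, with the convention $h^0=1$. This is a regularized regression on *unmanipulated* data, and the adversary enters only through $\alpha$ and $\tau$.

**Theorem 2 (Efficiency of All Equilibria).** *There is an absolute constant $C$ with the following property. Let $x$ have a log-concave density on $\mathbb R^m$, and let the prior be $\kappa$-diffuse at scale $\tau$. Then every Bayesian equilibrium $(f,\phi)$ satisfies*

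$$\frac{\kappa}{33}\,\Lambda(\tau)\;\le\;\mathrm{OPT}\;\le\;R(f,\phi)\;\le\;\frac{C}{\kappa^4}\,\Lambda(\tau).$$

*In particular, $R(f,\phi)\le33\,C\kappa^{-5}\,\mathrm{OPT}$.*

The theorem covers all nondegenerate Gaussians and all uniform distributions on convex bodies. It assumes nothing about how $y$ depends on $x$. Our value of $C$ is very large, and we have not tried to optimize it.

Log-concavity enters only through the following lemma. Its proof follows the scheme by which Loeper (2006) compares Wasserstein distances with dual Sobolev norms. Function norms are taken with respect to $p$.

**Lemma 3 (Transport Inequality).** *Let $p$ have a log-concave density. Let $\sigma$ be a finite measure on $\mathbb R^m\times\mathbb R^m$ whose marginals have bounded densities $\rho_1,\rho_2$ with respect to $p$. Then every bounded Lipschitz function $g$ satisfies*

$$\int\big(g(x_1)-g(x_2)\big)d\sigma\le\Big(\int\|x_1-x_2\|^2d\sigma\Big)^{1/2}\|\nabla g\|_4\int_0^1\|\rho_1\|_2^{(1-u)/2}\|\rho_2\|_2^{u/2}\,du .$$

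*Proof.* Both sides are homogeneous of degree one in $\sigma$, so we may assume that the marginals $\nu_1,\nu_2$ are probability measures. They are absolutely continuous and have finite second moments.

We use the following facts about such measures (Brenier, 1991; McCann, 1997; see Villani, 2003, Chapters 2, 4 and 5).

- The gradient $T$ of some convex function maps $\nu_1$ to $\nu_2$ and minimizes the mean squared displacement among all couplings.
- For $u\in[0,1]$, the image of $\nu_1$ under $T_u=(1-u)\,\mathrm{id}+uT$ has a Lebesgue density $n_u$.
- For each $u$ and $\nu_1$-almost all $x$, we have $n_0(x)=n_u(T_ux)\det((1-u)I+uH(x))$. Here $H\succeq0$ is the almost everywhere defined Hessian of the convex function.

Write $p$ also for the log-concave density. We have $\det((1-u)I+uH)\ge(\det H)^u$ and $p(T_ux)\ge p(x)^{1-u}p(Tx)^u$. Hence $\varrho_u=n_u/p$ satisfies
$$\varrho_u(T_ux)\le\rho_1(x)^{1-u}\rho_2(Tx)^u$$
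for $\nu_1$-almost all $x$. Integrating against $\nu_1$ and applying Hölder's inequality gives $\|\varrho_u\|_2\le\|\rho_1\|_2^{1-u}\|\rho_2\|_2^u$.

By absolute continuity and Rademacher's theorem, $g$ is differentiable at $T_ux$ for almost all $(u,x)$. The left-hand side of the claim equals $\int(g(x)-g(Tx))\,d\nu_1$, which is at most
$$\int_0^1\!\!\int\|\nabla g(T_ux)\|\,\|Tx-x\|\,d\nu_1\,du\le\Big(\int\|Tx-x\|^2d\nu_1\Big)^{1/2}\int_0^1\Big(\int\|\nabla g\|^2\varrho_u\,dp\Big)^{1/2}du .$$
The claim follows from the optimality of $T$ and from $\int\|\nabla g\|^2\varrho_u\,dp\le\|\nabla g\|_4^2\|\varrho_u\|_2$. □

*Proof of Theorem 2.* **Lower bound.** Take any feasible pair with risk $R$, and set $h=\min(1,U_\tau)$. Equation 5 gives $(h-y)^2\le e^2+b^2$. Lemma 1(c) and Equation 5 give $\tau h^{\alpha-1}\|\nabla h\|^2\le4(e+b)$ almost surely. By Equation 4,
$$\Lambda(\tau)\le33\,\mathbb E[e^2+b^2]\le33R/\kappa .$$

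**Upper bound.** Take an equilibrium with risk $R>0$ and any $h$ admissible in Equation 7. Let
$$A^2=\mathbb E(h(x)-y)^2,\qquad B^2=\tau^2\,\mathbb E\big[h^{2\alpha-2}\|\nabla h\|^4\big].$$

*Step 1: pairing instances that the learner confuses.* Let $P$ be the law of $(x,y,c,\bar x)$. In equilibrium, $|r|\le1$ and $\mathbb E[r\mid\bar x]=0$. The measures $r_-\,dP$ and $r_+\,dP$ therefore have the same $\bar x$-marginal.

Couple them independently given $\bar x$. This yields a finite measure $\pi$ on pairs of outcomes, with first marginal $r_-\,dP$, second marginal $r_+\,dP$, and $\bar x_1=\bar x_2$. Both members of a pair receive the same prediction $S$, and $y_2<S<y_1$. The label gap $\Delta=y_1-y_2$ satisfies
$$\int\Delta\,d\pi=\mathbb E\,r_-^2+\mathbb E\,r_+^2=R .$$

*Step 2: confused instances are close.* Put $M=2/\sqrt\kappa$ and $G=\{e_1+e_2\le M\Delta\}$. By Equation 4,
$$\int(e_1+e_2)\,d\pi=\mathbb E[|r|e]\le R/\sqrt\kappa .$$
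Hence $\int_G\Delta\,d\pi\ge R/2$.

On $G$, the factor that multiplies $\hat c$ in Equation 6 is, for either member of the pair, at most
$$(y_1+M\Delta)^\alpha-y_2^\alpha\le2(M+1)^2y_1^{\alpha-1}\Delta\le18\,y_1^{\alpha-1}\Delta/\kappa .$$
Here we used Equation 2 and $\Delta\le y_1$. Both members make the same report, so the triangle inequality gives

$$\|x_1-x_2\|^2\le\frac{72}\kappa\max(\hat c_1,\hat c_2)\,y_1^{\alpha-1}\Delta\qquad\text{on }G. \tag{8}$$

*Step 3: grouping by stakes and labels.* Let $\lambda_k=2^{-k}$. Partition $G$ into sets $G_{ijk}$ according to three indices:

- $i\in\{1,2\}$ is the member with the larger stake, with $i=1$ in case of a tie;
- $j\ge0$ is the smallest integer with $c_i\le2^j\tau$;
- $k\ge0$ is determined by $y_1\in(\lambda_k/2,\lambda_k]$.

Write $R_{ijk}=\int_{G_{ijk}}\Delta\,d\pi$ and $R_{ij}=\sum_kR_{ijk}$.

Let $\chi_k$ be the projection of $\mathbb R$ onto $[\lambda_k/4,\lambda_k]$, and let $h_k=\chi_k\circ h$. On $G_{ijk}$ we have $\chi_k(y_1)-\chi_k(y_2)\ge\min(\Delta,y_1/2)\ge\Delta/2$. Since $\chi_k$ is 1-Lipschitz,
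$$\Delta/2\le|h(x_1)-y_1|+|h(x_2)-y_2|+h_k(x_1)-h_k(x_2).$$
Integrating over $G$ and using $\mathbb E[|r|\,|h(x)-y|]\le A\sqrt R$, we obtain

$$\frac R4\le A\sqrt R+\sum_{i,j,k}I_{ijk},\qquad I_{ijk}=\int_{G_{ijk}}\big(h_k(x_1)-h_k(x_2)\big)\,d\pi . \tag{9}$$

*Step 4: applying the transport inequality.* Define
$$\beta_k=\tau^2\,\mathbb E\big[h^{2\alpha-2}\|\nabla h\|^4\,\mathbf 1\{\lambda_k/4<h<\lambda_k\}\big].$$
Each value of $h$ lies in at most two of these intervals, so $\sum_k\beta_k\le2B^2$. The gradient of $h_k$ vanishes almost everywhere outside the indicated set. Thus
$$\|\nabla h_k\|_4\le2\,(\tau\lambda_k^{\alpha-1})^{-1/2}\beta_k^{1/4}.$$
By Equation 8,
$$\int_{G_{ijk}}\|x_1-x_2\|^2d\pi\le72\,\kappa^{-1}2^j\tau\lambda_k^{\alpha-1}R_{ijk}.$$

Fix $(i,j)$. For $l=1,2$, let $\rho_{lk}$ be the density with respect to $p$ of the $x_l$-marginal of $\pi$ restricted to $G_{ijk}$. Put $N_{lk}=\|\rho_{lk}\|_2^2$. Lemma 3 gives

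$$I_{ijk}\le17\sqrt{2^j/\kappa}\int_0^1R_{ijk}^{1/2}\,\beta_k^{1/4}\,N_{1k}^{(1-u)/4}\,N_{2k}^{u/4}\,du . \tag{10}$$

For both values of $l$, we have $\sum_k\rho_{lk}\le\mathbb E[\,|r|\mid x]$, and hence $\sum_kN_{lk}\le R$. For $j\ge1$, the member with the larger stake satisfies the stronger bound
$$\sum_k\rho_{ik}\le\mathbb E\big[\,|r|\,\mathbf 1\{c>2^{j-1}\tau\}\mid x\big].$$
The conditional Cauchy–Schwarz inequality and (D3) then give $\sum_kN_{ik}\le R\exp(-\kappa2^{j-1})$.

The four exponents in Equation 10 sum to one. We sum over $k$ by Hölder's inequality and then integrate over $u$:
$$\sum_kI_{ijk}\le21\sqrt{2^j/\kappa}\;\gamma_j\,R_{ij}^{1/2}B^{1/2}R^{1/4},\qquad\gamma_j=\min\Big(1,\frac8{\kappa2^j}\Big).$$

*Step 5: summing over stakes.* Splitting the series at $2^j=8/\kappa$ shows that $\sum_j2^j\gamma_j^2\le32/\kappa$. Also $\sum_{i,j}R_{ij}\le R$. By the Cauchy–Schwarz inequality, Equation 9 becomes
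$$R/4\le A\sqrt R+168\,\kappa^{-1}B^{1/2}R^{3/4}.$$
One of the two terms on the right is at least $R/8$. Therefore $R\le\max(64A^2,\,1344^4\kappa^{-4}B^2)$. Taking the infimum over $h$ completes the proof. □

A multiplicative bound says little when irreducible label noise dominates the risk. For independent stakes, this noise can be subtracted.

**Corollary 1 (Excess Risk).** *Under the assumptions of Theorem 2, let $c$ be independent of $(x,y)$. Put $\eta(x)=\mathbb E[y\mid x]$ and $R_0=\mathbb E(y-\eta(x))^2$. Then Theorem 2 remains true when $R_0$ is subtracted from each of $\Lambda(\tau)$, $\mathrm{OPT}$, and $R(f,\phi)$.*

*Proof.* For every feasible pair, $V_c$ is almost surely differentiable at $x$, by the theorems of Rademacher and Fubini. As in Lemma 1(c), this forces $\bar x=x-\frac12\nabla V_c(x)$. Thus $\bar x$ is a function of $(x,c)$. Replacing $y$ by $\eta(x)$ therefore preserves feasible pairs and equilibria, and it lowers all three quantities by $R_0$. □

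For example, if $\eta$ is 1-Lipschitz, then every equilibrium in this setting has excess risk at most $C\kappa^{-4}\tau^2$, in every dimension.

## 5. Finding a Competitive Model

We now drop log-concavity. We also replace (D3) by the weaker condition

- **(D3′)** $\mathbb E[c\mid x,y]\le2\tau/\kappa$.

Throughout this section, $K=4096\,\kappa^{-4}$. From any commitment against a $K$ times stronger adversary, we construct one Lipschitz model $g$. Every model with a much larger risk can improve on its own induced data by moving toward $g$.

**Lemma 4 (A Common Direction of Improvement).** *Assume (D1), (D2), and (D3′). Let a feasible pair of the game with stakes $Kc$ have finite risk $R^\star$. Then there is a $\tau^{-1/2}$-Lipschitz function $g:\mathbb R^m\to[0,1]$ such that every feasible pair of the original game with finite risk $R$ satisfies*

$$R\le2\,\mathbb E\big[r\,(f(\bar x)-g(\bar x))\big]+16R^\star/\kappa .$$

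*Proof.* Stars mark the quantities of the given pair in the game with stakes $Kc$. Lemma 2 applies to that pair at scale $K\tau$. Set
$$g=\min\big(1,U^\star_{K\tau/2}\big),\qquad\delta=2/\sqrt K=\kappa^2/32,\qquad b'=\big(y-U^\star_{K\hat c}(x)\big)_+ .$$
Lemma 1(c) gives the Lipschitz constant of $g$.

The argument for Equation 5, applied to the first quarter of the interval $(0,K\tau)$, gives $U^\star_{K\tau/4}(x)\le y+2e^\star$. If $c\le\tau$, then $b'\le b^\star$. If $c>\tau$, then $b'\le r^\star_-$ by Lemma 1(b). Equation 4 therefore yields

$$\mathbb E\big[(e^\star)^2+(b')^2\big]\le2R^\star/\kappa. \tag{11}$$

Let $F(w)=(y+w)^\alpha-y^\alpha=\alpha w\int_0^1(y+vw)^{\alpha-1}dv$. The ratio $F(w)/w$ is nondecreasing and $F(w)/w^2$ is nonincreasing. Consequently,

$$F(\lambda w)\ge\min(\lambda,\lambda^2)F(w)\qquad(\lambda,w\ge0). \tag{12}$$

*Case $r>0$.* Lemma 1(d) and Equations 6 and 12 give
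$$g(\bar x)^\alpha\le(y+2e^\star)^\alpha+\delta^2\frac{\hat c}\tau F(e)\le(y+2e^\star)^\alpha+F(\delta e\hat c/\tau).$$
By convexity of $v\mapsto v^\alpha$, the right-hand side is at most $(y+2e^\star+\delta e\hat c/\tau)^\alpha$. Hence

$$g(\bar x)-y\le2e^\star+\delta e\,\hat c/\tau. \tag{13}$$

*Case $r<0$.* We claim that

$$y-g(\bar x)\le2b'+2\delta r_-+4\delta e. \tag{14}$$

This is immediate if $g(\bar x)\ge y$ or $\delta e>y$. Otherwise $g(\bar x)=U^\star_{K\tau/2}(\bar x)$. Apply Lemma 1(d) with $u=K\hat c-K\tau/2\ge K\hat c/2$, followed by Equation 6:
$$(y-b')^\alpha\le U^\star_{K\hat c}(x)^\alpha\le g(\bar x)^\alpha+\delta^2\big(F(e)+y^\alpha-S^\alpha\big).$$
Equations 2 and 12 now give
$$y^{\alpha-1}(y-g(\bar x))\le2y^{\alpha-1}(b'+\delta^2r_-)+F(\delta e).$$
Since $\delta e\le y$, we have $F(\delta e)\le4y^{\alpha-1}\delta e$. Dividing by $y^{\alpha-1}>0$ proves the claim.

Equations 13 and 14 imply
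$$\mathbb E[r(g(\bar x)-y)]\le2\,\mathbb E[r_+e^\star+r_-b']+\delta\,\mathbb E\big[r_+e\,\hat c/\tau+4r_-e+2r_-^2\big].$$
By Equation 11, the first term is at most $2\sqrt{2RR^\star/\kappa}\le R/4+8R^\star/\kappa$.

The last claim of Lemma 2 gives $r_+\hat c/\tau\le r_++ec/\tau$. Since $e$ depends only on $(x,y)$, Equation 4 and (D3′) bound the second term by
$$\delta\big(4R/\sqrt\kappa+2R/\kappa^2+2R\big)\le8\delta R/\kappa^2=R/4 .$$
The lemma follows from the identity $R=\mathbb E[r(f(\bar x)-g(\bar x))]+\mathbb E[r(g(\bar x)-y)]$. □

**Theorem 3 (Arbitrary Feature Distributions).** *Under (D1), (D2), and (D3′), every Bayesian equilibrium has risk at most $16\,\mathrm{OPT}_K/\kappa$.*

*Proof.* In equilibrium $\mathbb E[r\mid\bar x]=0$, so the expectation in Lemma 4 vanishes. □

For some priors, the stronger adversary costs only another constant. Let $c$ be independent of $(x,y)$ with density proportional to $(1+t/\tau)^{-1-\gamma}$, where $\gamma>1$. The assumptions of Theorem 3 hold with $\kappa$ depending only on $\gamma$. The density of $Kc$ is at most $K^\gamma$ times that of $c$, so $\mathrm{OPT}_K\le K^\gamma\,\mathrm{OPT}$. For these priors, all equilibria are within a constant factor of $\mathrm{OPT}$ for *every* feature distribution.

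Because $g$ does not depend on $f$, the guarantee extends to retraining. We use the passage from regret to stability described by Farina & Perdomo (2026).

Cover a box $Q\subset\mathbb R^m$ by a grid with $N$ nodes. Let $\psi(a)\in\mathbb R^N$ contain the multilinear interpolation weights of the projection of $a$ onto $Q$. These weights are continuous, nonnegative, and sum to one.

> **Algorithm 1** Retraining on Manipulated Data
>
> **Input:** feature map $\psi$, number of rounds $n$
>
> 1. $w_1\leftarrow0$
> 2. **for** $i=1,\dots,n$ **do**
> 3. &emsp; Deploy $f_i=w_i^{\mathsf T}\psi$.
> 4. &emsp; Observe $(\bar x_i,y_i)$ from a fresh instance that responds optimally to $f_i$.
> 5. &emsp; $w_{i+1}\leftarrow$ projection of $w_i-\sqrt{N/n}\,(f_i(\bar x_i)-y_i)\,\psi(\bar x_i)$ onto $[0,1]^N$
> 6. **end for**

The algorithm never sees stakes or unmanipulated features, and its updates do not use the prior.

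**Theorem 4 (Guarantee for Retraining).** *Assume (D1), (D2), and (D3′). Let the grid cells have diameter at most $\epsilon\sqrt\tau$. Let $Q$ contain the ball of radius $\sqrt c$ around $x$ with probability at least $1-\epsilon$. Then*

$$\frac1n\sum_{i=1}^n\mathbb E\,(f_i(\bar x_i)-y_i)^2\le\frac{16}\kappa\,\mathrm{OPT}_K+2\sqrt{N/n}+4\epsilon .$$

*Under the assumptions of Theorem 2, the first term is at most $C'\kappa^{-14}\,\mathrm{OPT}$ for an absolute constant $C'$.*

*Proof.* Fix a feasible pair of the game with stakes $Kc$ that has finite risk $R^\star$. Take $g$ from Lemma 4, and let $w$ list its values at the nodes. Then $|w^{\mathsf T}\psi-g|$ is at most $\epsilon$ on $Q$ and at most 1 elsewhere. Since $f_i\le1$, optimal responses satisfy $\|\bar x_i-x_i\|^2\le c_i$. Hence
$$\mathbb E\,|w^{\mathsf T}\psi(\bar x_i)-g(\bar x_i)|\le2\epsilon .$$

Write $r_i=f_i(\bar x_i)-y_i$. The vectors $r_i\psi(\bar x_i)$ have norm at most one, and $\|w_1-w\|^2\le N$. Telescoping $\|w_i-w\|^2$, as in Zinkevich (2003), gives
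$$\sum_ir_i\,(w_i-w)^{\mathsf T}\psi(\bar x_i)\le\sqrt{Nn}.$$
Apply Lemma 4 in each round conditionally on the past, average over rounds, and take the infimum over $R^\star$. This proves the first claim.

For the second claim, apply Theorems 1 and 2 to the game with stakes $Kc$, and then the lower bound of Theorem 2 to the original game:
$$\mathrm{OPT}_K\le C\kappa^{-4}\Lambda(K\tau)\le C\kappa^{-4}K^2\Lambda(\tau)\le33\,C\kappa^{-5}K^2\,\mathrm{OPT}.\qquad\square$$

The multiplicative factor is independent of the dimension. The number of nodes $N$ grows exponentially with $m$, as is usual in nonparametric regression.

## 6. Evaluation of the Assumptions

In this section, $\alpha=2$ and the stakes are independent of $(x,y)$. We first identify exactly which light-tailed priors admit a constant-factor guarantee.

**Theorem 5 (Characterization of Priors).** *Let $\alpha=2$, and let $q$ be a prior that is independent of $(x,y)$ and has a finite exponential moment. The following are equivalent.*

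*(i) There is $C_q<\infty$ such that every equilibrium of every game with prior $q$ and a log-concave feature density has risk at most $C_q\,\mathrm{OPT}$.*

*(ii) The prior satisfies Equation 3.*

*In particular, a gamma prior satisfies (i) if and only if its standard deviation is at least its mean.*

*Proof.* If (ii) holds, then $q$ is diffuse and Theorem 2 gives (i).

Suppose that (ii) fails. Let $x$ be uniform on $[-1,1]$ and $y=\mathbf 1\{x>0\}$. For $L\ge1$ and $t>0$, put $M^2=1+(L+1)^2/t$ and define
$$f(-L)=0,\qquad f(L)=1,\qquad f=M\ \text{ elsewhere}.$$
Every instance has an optimal report in $\{-L,L,x\}$.

An instance with $c>t$ reports $\pm L$, because $c+(L+1)^2<cM^2$. It prefers $-L$ exactly when $4Lx\le c$, so its prediction is correct unless $0<x\le c/(4L)$. Every other instance has squared error at most $M^2$. Thus
$$\mathrm{OPT}\le\mathbb E\min\Big(1,\frac c{4L}\Big)+\Big(1+\frac{(L+1)^2}t\Big)\,q(c\le t).$$
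Let $t\to0$ along a sequence with $q(c\le t)/t\to0$, and then let $L\to\infty$. This shows that $\mathrm{OPT}=0$.

It remains to find an equilibrium with positive risk. If $q$ is a point mass, let $f(0)=\frac12$ and let $f$ be a sufficiently large constant elsewhere. All instances then report 0, which gives an equilibrium with risk $\frac14$.

Otherwise, choose $0<t_1<t_2$ with $q(c<t_1)>0$ and $q(c>t_2)>0$. Suppose that a feasible pair has zero risk. By Lemma 1(b), for almost all $x<0$ we have $s_t(x)=0$ throughout $[t_1,t_2]$. For almost all $x>0$, we have $s_t(x)\ge1$ there. So $V_{t_2}-V_{t_1}$ vanishes almost everywhere on $(-1,0)$ and is at least $t_2-t_1$ almost everywhere on $(0,1)$. This contradicts its continuity. The equilibrium from Theorem 1 therefore has positive risk, and (i) fails.

Finally, a gamma prior with mean $\mu$ and variance $\sigma^2$ has $q(c\le t)=\Theta(t^{\mu^2/\sigma^2})$ as $t\to0$. □

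The failure does not depend on allowing predictions above 1. Dividing features, labels, and predictions by a common large constant preserves responses and ratios of risks. The ratio is therefore unbounded for $[0,1]$-valued models as well.

Our last result shows that Theorem 3 cannot hold with $K=1$, whatever the constant. The factor in Theorem 2 thus requires some assumption on the features. The example uses the contrast between first-order gains and second-order losses noted by Frankel & Kartik (2022).

**Proposition 1 (Features That Are Not Log-Concave).** *For $\alpha=2$, two-point feature distributions, and uniform priors on intervals $(0,L)$, the ratio of equilibrium risk to $\mathrm{OPT}$ is unbounded.*

*Proof.* Let $0<\theta<\frac12$. Let $x=y$ be uniform on $\{0,1\}$, and let $c$ be uniform on $(0,L)$ with $1/L=(1+\theta)(1-2\theta)$.

Consider the model with $f(0)=\theta$ and $f=1$ elsewhere. Instances at 0 stay. Instances at 1 move to 0 when $c(1-\theta^2)>1$, which has probability $\theta/(1-\theta)$, and stay otherwise. Hence $\mathbb E[y\mid\bar x=0]=\theta$, and this is an equilibrium with risk $\theta/2$.

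If instead $f(0)=0$ and $f=L^{-1/2}$ elsewhere, no instance moves. The risk is then $\frac12(1-L^{-1/2})^2\le2\theta^2$. Letting $\theta\to0$ proves the claim. □

## 7. Conclusion

Earlier work on Bayesian regression games justified equilibrium play through uniqueness under strong regularization or monotonicity (Großhans et al., 2013; Guo et al., 2021). We have given a justification in terms of accuracy, for nonparametric games with bounded labels and an adversary who seeks low predictions at squared Euclidean cost.

In these games an equilibrium exists. With log-concave features and a diffuse prior, all equilibria and the optimal commitment have the same risk up to dimension-free constants, at every strength of the adversary. That risk is given by Equation 7, and retraining attains it asymptotically up to a constant. For the squared adversary loss and light-tailed priors that are independent of the data, a constant-factor guarantee holds exactly when the prior has at least linear mass near zero.

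Our constants are far too large for numerical use, and their optimal values are open. The results do not cover learners restricted to linear models, or adversaries whose targets differ between instances.
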